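# A Short Proof of the IMC Parametrization for Stable Discrete-time Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning controllers that are stable by design requires a description of the policies that preserve stability. For $\ell_p$-stable discrete-time nonlinear systems with additive process noise, full state measurements and an exact model, Furieri, Galimberti and Ferrari-Trecate showed that these policies are precisely the Internal Model Control (IMC) laws with an $\ell_p$-stable parameter. In this paper, we prove their theorem in full through one substitution in each direction. To show that no policy is missed, we start from an arbitrary state sequence and write down the disturbance that generates it. Beyond the forward recursions that define the operators in the statement, the proof uses no induction, no operator inverse and no comparison of closed loops. We also give a short proof of their robustness bound, which assumes finite gains and a small-gain condition.

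## I. Introduction

When a controller is trained to improve the transients of a stable plant, every policy visited during training should keep the loop stable. IMC [2], [3] achieves this by reconstructing the disturbance with a copy of the plant and passing it through a stable operator $\mathcal M$, which the designer is free to choose. Does this architecture exclude any policy that preserves stability? The main theorem of [1] shows that it does not, for discrete-time state feedback with additive noise and an exact model. This property, which we call *completeness*, is the substantial half of the theorem.

Earlier arguments for completeness follow two routes. The first compares closed loops. In [1] and its predecessor [4], an induction over time shows that a given policy and a suitable IMC law induce the same closed-loop maps. To conclude that the two controllers are equal, one also needs to know that closed-loop maps determine the controller. This is a result of nonlinear System Level Synthesis (SLS) [5], where it rests on an inversion lemma for causal operators.

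The second route relates the controller to its parameter through an operator inverse, as in the nonlinear $Q$-parametrization [6], [7]. Inverses of closed-loop maps also underlie the output-feedback theory of [8]. Recently, [9] proved completeness for the dual problem, in which plant and controller exchange roles, by invoking the lemma of [5] and cancelling terms in the recursion for the inverse. Related parametrizations are developed in [10] and surveyed in [11].

### A. Contributions

After fixing the setting in Section II, we prove Theorem 1 of [1] in Section III, with unchanged hypotheses and conclusions and without appeal to any other result. The idea is to index closed-loop trajectories by the state. Obtaining the state from the disturbance requires solving the loop, whereas obtaining the disturbance from the state takes one subtraction. Once trajectories are indexed in this way, the definition of the closed-loop map is already the IMC equation.

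Reading disturbances off the loop equations is a known device. It underlies kernel representations [12], and it is used in [8, Prop. 1] to invert a closed-loop map. Our contribution is to show that this step alone proves completeness, so that the remaining steps of the earlier argument can be dropped.

Section IV covers the robustness theorem of [1]. There we use the classical small-gain argument [13] and claim no new idea.

### B. Notation

**Signals:** We write $\ell^n$ for the set of all sequences $\mathbf x=(x_0,x_1,\ldots)$ in $\mathbb R^n$, and $x_{t:0}$ for $(x_0,\ldots,x_t)$. Throughout, $p\in[1,\infty]$ is fixed, and $\ell_p$ denotes the sequences with finite $p$-norm $\|\mathbf x\|_p$.

**Operators:** An operator between sequence spaces is *causal* if its output at time $t$ depends only on inputs at times $s\le t$, and *strictly causal* if it depends only on those at times $s<t$. The set $\mathcal L_p$ consists of the causal operators that send $\ell_p$ inputs to $\ell_p$ outputs. No continuity or gain bound is implied.

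## II. The Closed-loop System

As in [1], the plant is

$$x_t=f_t(x_{t-1:0},u_{t-1:0})+w_t,\qquad t=0,1,\ldots,\tag{1}$$

with state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$ and disturbance $w_t\in\mathbb R^n$. The functions $f_t$ are arbitrary, except that $f_0=0$, so that $w_0=x_0$. Collecting them into a strictly causal operator $\mathbf F$ gives

$$\mathbf x=\mathbf F(\mathbf x,\mathbf u)+\mathbf w.\tag{2}$$

For given $(\mathbf u,\mathbf w)$, running (1) forward yields the only solution of (2). We denote it by $\mathbf x=\mathcal F(\mathbf u,\mathbf w)$.

A *policy* is a causal operator $\mathbf C:\ell^n\to\ell^m$. Equation (2) and $\mathbf u=\mathbf C(\mathbf x)$ express each term of the list $x_0,u_0,x_1,u_1,\ldots$ explicitly through the preceding terms and the current disturbance. Hence they have exactly one solution for every $\mathbf w\in\ell^n$, and this solution depends causally on $\mathbf w$. It defines the closed-loop maps:

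$$\begin{cases}\mathbf x=\mathbf F(\mathbf x,\mathbf u)+\mathbf w\\ \mathbf u=\mathbf C(\mathbf x)\end{cases}\iff\begin{cases}\mathbf x=\Phi^{\mathbf x}[\mathbf F,\mathbf C](\mathbf w)\\ \mathbf u=\Phi^{\mathbf u}[\mathbf F,\mathbf C](\mathbf w).\end{cases}\tag{3}$$

**Definition 1.** A policy $\mathbf C$ is *stability-preserving*, and its closed loop is *$\ell_p$-stable*, if both $\Phi^{\mathbf x}[\mathbf F,\mathbf C]$ and $\Phi^{\mathbf u}[\mathbf F,\mathbf C]$ belong to $\mathcal L_p$.

## III. Parametrization of Stability-preserving Controllers by Substitution

Given a causal operator $\mathcal M:\ell^n\to\ell^m$, the IMC controller computes

$$\widehat w_t=x_t-f_t(x_{t-1:0},u_{t-1:0}),\qquad u_t=\mathcal M_t(\widehat w_{t:0}).$$

These formulae give $u_t$ explicitly in terms of $x_{t:0}$ and $u_{t-1:0}$. Thus, for every $\mathbf x\in\ell^n$, they have exactly one solution $\mathbf u$, which depends causally on $\mathbf x$. This defines the policy $\mathbf K$ associated with $\mathcal M$ in [1]:

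$$\mathbf u=\mathcal M\big(\mathbf x-\mathbf F(\mathbf x,\mathbf u)\big)\iff\mathbf u=\mathbf K(\mathbf x).\tag{4}$$

So far we have only defined the objects that appear in the theorem.

**Theorem 1** ([1, Thm. 1])**.** Let $\mathcal F\in\mathcal L_p$, let $\mathcal M$ be causal, and let $\mathbf K$ be given by (4).

1. If $\mathcal M\in\mathcal L_p$, then $\mathbf K$ is stability-preserving.
2. If $\mathbf C$ is a stability-preserving policy, then the choice $\mathcal M=\Phi^{\mathbf u}[\mathbf F,\mathbf C]$, which lies in $\mathcal L_p$ by Definition 1, yields $\mathbf K=\mathbf C$.

*Proof.* 1) In the loop closed by $\mathbf K$, substituting (2) into (4) gives $\mathbf u=\mathcal M(\mathbf w)$. So $\mathbf w\in\ell_p$ implies $\mathbf u\in\ell_p$, and then $\mathbf x=\mathcal F(\mathbf u,\mathbf w)\in\ell_p$.

2) Take any $\mathbf x\in\ell^n$, and set $\mathbf u=\mathbf C(\mathbf x)$ and $\mathbf w=\mathbf x-\mathbf F(\mathbf x,\mathbf u)$. These signals satisfy the left side of (3), so

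$$\mathbf u=\Phi^{\mathbf u}[\mathbf F,\mathbf C](\mathbf w)=\mathcal M\big(\mathbf x-\mathbf F(\mathbf x,\mathbf u)\big).\tag{5}$$

By (4), $\mathbf K(\mathbf x)=\mathbf u=\mathbf C(\mathbf x)$. ∎

We add two observations. First, the disturbance chosen in part 2 need not lie in $\ell_p$. This causes no difficulty, because (3) holds on all of $\ell^n$. Accordingly, $\mathbf K$ and $\mathbf C$ agree on every state sequence.

Second, neither substitution uses stability. Part 1 shows that $\Phi^{\mathbf u}[\mathbf F,\mathbf K]=\mathcal M$ for every causal $\mathcal M$, and part 2 applies to every policy $\mathbf C$. For any plant (1), therefore, $\mathcal M\mapsto\mathbf K$ is a bijection of the causal operators from $\ell^n$ to $\ell^m$. In particular, the parameter in part 2 is unique.

### 1) The linear time-invariant case

Transfer matrices show what the substitution saves. Let $\mathbf F(\mathbf x,\mathbf u)=z^{-1}(A\mathbf x+B\mathbf u)$, where $z^{-1}$ is the unit delay, and let $\mathbf C$ be a proper transfer matrix. Solving (3) and (4) gives

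$$\mathcal M=\mathbf C\big(I-z^{-1}(A+B\mathbf C)\big)^{-1},\qquad \mathbf K=(I+z^{-1}\mathcal MB)^{-1}\mathcal M(I-z^{-1}A).$$

In this form, $\mathbf K=\mathbf C$ is an identity involving nested inverses. Left unsolved, the same two relations read

$$\mathbf C=\mathcal M\big(I-z^{-1}(A+B\mathbf C)\big),\qquad \mathbf K=\mathcal M\big(I-z^{-1}(A+B\mathbf K)\big).$$

So $\mathbf C$ satisfies the equation whose only solution is $\mathbf K$. The proof above is this remark applied to one trajectory at a time, for which linearity is irrelevant.

### 2) Relationships with [1], [4] and nonlinear SLS

Part 1 is the usual IMC argument [2], [3], also used in [1]. For part 2, the proof in [1] has three steps:

- (a) close the loop with $\mathbf K$ and deduce $\Phi^{\mathbf u}[\mathbf F,\mathbf K]=\Phi^{\mathbf u}[\mathbf F,\mathbf C]$;
- (b) prove $\Phi^{\mathbf x}[\mathbf F,\mathbf K]=\Phi^{\mathbf x}[\mathbf F,\mathbf C]$ by induction on time;
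- (c) conclude that $\mathbf K=\mathbf C$.

Steps (a) and (b) show only that $\mathbf K$ and $\mathbf C$ agree on the range of $\Phi^{\mathbf x}[\mathbf F,\mathbf C]$. Step (c), which is stated without argument in that proof, needs this range to be all of $\ell^n$. This follows from [5, Prop. III.1], which says that the identity plus a strictly causal operator has a causal inverse.

Our choice of $\mathbf w$ is a direct way to justify step (c), since it exhibits a disturbance producing any prescribed $\mathbf x$. Equation (5) shows that, once this choice is made, steps (a) and (b) and the inversion lemma are all unnecessary. Part 2 never forms the loop closed by $\mathbf K$.

The same substitution replaces the induction in [4, Thm. 2], where the plant may be unstable and a causal base policy $\mathbf K'$ is added:

$$\mathbf u=\mathbf K'(\mathbf x)+\mathcal M\big(\mathbf x-\mathbf F(\mathbf x,\mathbf u)\big).\tag{6}$$

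Like (4), this equation has exactly one solution $\mathbf u$ for each $\mathbf x$. Following [4], take $\mathcal M=\Phi^{\mathbf u}[\mathbf F,\mathbf C]-\mathbf K'\circ\Phi^{\mathbf x}[\mathbf F,\mathbf C]$, which lies in $\mathcal L_p$ whenever $\mathbf K'$ and both closed-loop maps do. For the signals chosen in part 2, (3) gives $\mathcal M(\mathbf w)=\mathbf u-\mathbf K'(\mathbf x)$, which is (6). Hence (6) realizes $\mathbf C$.

### 3) Relationships with the $Q$-parametrization

Equation (5) can be written as

$$\mathbf C(\mathbf x)=\mathcal M\big(\mathbf x-\mathbf F(\mathbf x,\mathbf C(\mathbf x))\big)\qquad\text{for all }\mathbf x\in\ell^n.\tag{7}$$

When $\mathbf F(\mathbf x,\mathbf u)=-\mathbf P(\mathbf u)$, this is the classical relation $\mathbf Q=\mathbf C(\mathbf I+\mathbf P\mathbf C)^{-1}$ of [6], [7], with $\mathbf Q=\mathcal M$ and the inverse cleared. We therefore claim no priority for the identity itself.

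The dual of (7) appears in the proof of [9, Thm. 1]. There it is deduced from the representation and used to show that the parameter is unique. The representation is established separately, through the inversion lemma and a time-domain recursion. In our proof, (7) comes first, directly from definition (3), and gives the representation at once.

## IV. Beyond the Exact Model: Robustness to Mismatch

Suppose now that the controller contains a strictly causal model $\widehat{\mathbf F}$, while the true plant is $\mathbf F=\widehat{\mathbf F}+\boldsymbol\Delta$. The symbol $\mathcal F$ still refers to the true plant.

An operator $\mathbf A\in\mathcal L_p$ has *gain* $\gamma$ if $\|\mathbf A(\mathbf a)\|_p\le\gamma\|\mathbf a\|_p$ for all $\mathbf a\in\ell_p$. For two arguments we use the bound $\gamma(\|\mathbf a\|_p+\|\mathbf b\|_p)$, as in [1].

**Theorem 2** ([1, Thm. 3])**.** Let $\mathcal M$, $\boldsymbol\Delta$ and $\mathcal F$ have finite gains $\mu$, $\delta$ and $g$, with $\rho:=\mu\delta(g+1)<1$. Then the policy defined by $\mathbf u=\mathcal M(\mathbf x-\widehat{\mathbf F}(\mathbf x,\mathbf u))$ is stability-preserving for the true plant. Moreover, for every $\mathbf w\in\ell_p$,

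$$\|\mathbf u\|_p\le\frac{\mu(1+\delta g)}{1-\rho}\|\mathbf w\|_p,\qquad\|\mathbf x\|_p\le g\,\frac{1+\mu(1-\delta)}{1-\rho}\|\mathbf w\|_p.\tag{8}$$

*Proof.* Let $P_T$ set to zero all samples after time $T$, and write $\|\mathbf a\|_{p,T}=\|P_T\mathbf a\|_p$. If $\mathbf A$ is causal with gain $\gamma$, then every sequence $\mathbf a$ satisfies

$$\|\mathbf A(\mathbf a)\|_{p,T}=\|\mathbf A(P_T\mathbf a)\|_{p,T}\le\gamma\|\mathbf a\|_{p,T},$$

and likewise for two arguments. Substituting (2) into the control law gives $\mathbf u=\mathcal M(\mathbf w+\boldsymbol\Delta(\mathbf x,\mathbf u))$, where $\mathbf x=\mathcal F(\mathbf u,\mathbf w)$. Therefore

$$\|\mathbf u\|_{p,T}\le\mu\big(\|\mathbf w\|_{p,T}+\delta\|\mathbf x\|_{p,T}+\delta\|\mathbf u\|_{p,T}\big)\le\mu(1+\delta g)\|\mathbf w\|_p+\rho\|\mathbf u\|_{p,T}.$$

The last term is finite and can be moved to the left. Letting $T\to\infty$ proves the first bound in (8). The second follows from $\|\mathbf x\|_p\le g(\|\mathbf u\|_p+\|\mathbf w\|_p)$. ∎

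The constants in (8) are those of [1]. The proof there first estimates $\widehat{\mathbf w}=\mathbf x-\widehat{\mathbf F}(\mathbf x,\mathbf u)$, and subtracts a multiple of $\|\widehat{\mathbf w}\|_p$ from both sides before this norm is known to be finite. Estimating $\mathbf u$ directly removes the intermediate bound, and truncation justifies the subtraction.

## V. Conclusion

For stable discrete-time plants with additive noise, state feedback and an exact model, both halves of the IMC parametrization follow from $\mathbf w=\mathbf x-\mathbf F(\mathbf x,\mathbf u)$. Along a given closed-loop trajectory, this equation shows that a stable parameter preserves stability. Used to define $\mathbf w$ from an arbitrary $\mathbf x$, it shows that every stability-preserving policy is obtained. The second use requires only that the loop equations and the controller equation be uniquely solvable, which may make it useful in other settings where these two properties can be verified.
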